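# How Much Can a Policy Be Enhanced? Exact Exponents and a Phase Transition under Gaussian Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy update achieves *value enhancement* if it turns a small regret $\mathcal R$ into $\mathcal R^{E}$ with $E>1$. Shi, Qi, Wang and Zhou (2023) obtained $E=(2\alpha+1)/(\alpha+1)$ for a trust region update on a discrete state space, where $\alpha$ is the margin exponent. Their implementation, however, uses a Gaussian transition model. We find the exact worst-case exponents in that model. They depend on the autocorrelation $\rho$ of the state. One update enhances the value if and only if $\rho^2<\alpha/(1+\alpha)$, and no rule based on the same surrogate has a better exponent. Above this threshold, for discount factors exceeding $1/2$, the exact update can have suboptimal fixed points of arbitrarily small regret, even when the policy class contains the optimal policy. For the unrestricted class we give the exponent after any number of updates in closed form. In particular, the worst-case order of convergence of policy iteration is
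$$\Big(\frac{\sqrt{1+\alpha}+\rho}{1+\rho\sqrt{1+\alpha}}\Big)^2 .$$
The upper bounds hold for all hypercontractive transition kernels and need no concentrability assumption.

## 1 Introduction

Reinforcement learning (RL) often proceeds in two stages. A convenient algorithm produces a reasonable policy, and a few steps of policy improvement refine it. The second stage matters most when data are scarce, as in mobile health. Shi et al. (2023) studied this scheme for offline data. They estimate the trust region surrogate of Schulman et al. (2015) around the initial policy and maximize it. Under a margin condition with exponent $\alpha$, their Theorem 2 raises the initial regret to the power $(2\alpha+1)/(\alpha+1)$, up to estimation error. They call this value enhancement.

That theorem assumes a discrete state space on which the reference distribution is bounded below. Discreteness is presented as a simplification, and the method is applied to continuous states through a conditional Gaussian model. This suggests a question: *how much enhancement takes place in the Gaussian model itself?*

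There are two difficulties. First, regret is an average over states, so a policy with small regret may be very poor on a rare set. The update then avoids that set, even where entering it would be optimal, and so makes new mistakes. Second, the new mistakes are cheaper and more widespread than the old ones. The effect of several updates therefore cannot be found by iterating a bound on the regret.

Several lines of work are related. Policy iteration is a Newton method. It converges superlinearly when the greedy transition operator depends continuously on the value function (Puterman and Brumelle, 1979), and rates are known for discretized concave models (Santos and Rust, 2004). Margin conditions convert an error in a Q-function into a smaller regret (Farahmand, 2011; Hu, Kallus and Uehara, 2021), following Audibert and Tsybakov (2007). Duan and Wainwright (2024) and Wang, Blanchet and Glynn (2026) treat continuous actions, under stability conditions and under uniform error bounds respectively. These regret bounds start from the accuracy of a Q-function, whereas we are given only the regret of a policy.

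Closest in technique is the theory of semismooth Newton methods in function spaces (Ulbrich, 2002; Schiela, 2006). There, an $L^p$ to $L^q$ smoothing property and a bound on the measure of near-ties yield a superlinear order. Our fixed-norm recursion (B.3) is an instance of that idea. To our knowledge, the exact exponents, the threshold and the matching lower bounds are new.

We handle the first difficulty with hypercontractivity (Nelson, 1973), which limits how strongly a rare set can influence its predecessors. We handle the second by letting the norm change from one update to the next. For the lower bounds, we construct a one-dimensional model in which policy improvement reduces to a stopping problem, and we follow the mistakes through the Gaussian tail.

Section 2 gives the setup. Section 3 introduces the exponents, and Section 4 states the results. Section 5 evaluates the exponents, and Section 6 concludes. All proofs are in the appendices.

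## 2 Preliminaries

We describe the model in Section 2.1, fix notation in Section 2.2, and recall the update in Section 2.3.

### 2.1 Value function and the optimal policy

Consider a Markov decision process (MDP) with a Borel state space $\mathcal S$, a finite action space $\mathcal A$, a bounded reward function $r(s,a)$ and a discount factor $\gamma\in(0,1)$. Policies are stationary and may be randomized. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions. Let $\pi^*$ be a deterministic optimal policy, with action $a^*(s)$ and functions $V^*,Q^*,A^*$.

Fix a reference distribution $\nu$. Write $\nu f=\int f\,d\nu$, and let $\|\cdot\|_p$ be the norm of $L^p(\nu)$. The regret of $\pi$ is $\mathcal R(\pi)=\nu(V^*-V^\pi)$.

### 2.2 Additional notations

Let $P_af(s)=\mathbb E\{f(S_{t+1})\mid S_t=s,A_t=a\}$, and define
$$P_\pi f=\sum_a\pi(a|\cdot)P_af,\qquad G_\pi=\sum_{t\ge0}\gamma^tP_\pi^t .$$
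The discounted visitation distribution is $d^\pi=(1-\gamma)\nu G_\pi$. It satisfies $d^\pi\ge(1-\gamma)\nu$. We also set
$$\Delta(s)=\min_{a\ne a^*(s)}\{-A^*(a,s)\},\qquad m_\pi(s)=1-\pi(a^*(s)|s),$$
$$g_\pi(s)=-\sum_a\pi(a|s)A^*(a,s),\qquad f_\pi=V^*-V^\pi .$$
The performance difference identity (Kakade and Langford, 2002) reads
$$V^{\pi'}-V^\pi=G_{\pi'}\Big\{\sum_a\pi'(a|\cdot)A^\pi(a,\cdot)\Big\}.\tag{1}$$
In particular, $f_\pi=G_\pi g_\pi\ge g_\pi\ge\Delta m_\pi$.

The letters $C,c$ denote positive constants. They may depend on $\gamma$, $|\mathcal A|$, the reward bound, the constants in our conditions, and any fixed exponents or number of updates. They never depend on the policies. For nonnegative $X,Y$ with $X\le C$, we write
$$X\preccurlyeq Y\quad\text{if, for every }\kappa\in(0,1),\quad X\le C_\kappa Y^{\kappa}.$$
This relation is transitive, follows from $X\le CY$, and is preserved by sums and positive powers.

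### 2.3 Trust region policy optimization

The surrogate is $\eta_1(\pi',\pi)=\int\sum_a\pi'(a|s)A^\pi(a,s)\,d^\pi(ds)$. Given a class $\Pi$ and a radius $\delta>0$, the update is
$$\pi_{\rm new}\in\arg\max_{\pi\in\Pi}\eta_1(\pi,\pi_{\rm old})\quad\text{subject to}\quad\int \mathcal D_{\rm KL}\{\pi_{\rm old}(\cdot|s),\pi(\cdot|s)\}\,d^{\pi_{\rm old}}(ds)\le\delta .\tag{2}$$
Shi et al. (2023) solve an estimated version of (2). By *policy iteration* we mean that $\pi_{j+1}(\cdot|s)$ is supported on $\arg\max_aQ^{\pi_j}(a,s)$ for every $s$.

## 3 Value Enhancement under Gaussian Dynamics

### 3.1 The transition model

Fix $\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho^2}$. A *Gaussian model* has $\mathcal S=\mathbb R^{d_S}$, $\nu=N(0,I)$, and next-state distribution $N(\mu(s,a),\Sigma(s,a))$, where
$$|\mu(s,a)|\le\rho|s|+c_1,\qquad c_2I\le\Sigma(s,a)\le\sigma^2I\tag{3}$$
for constants $c_1\ge0$ and $c_2>0$. The mean may be nonlinear. The basic example is $\mu(s,a)=\rho O_as$ with $O_a$ orthogonal and $\Sigma=\sigma^2I$. In that example $\nu$ is stationary under each action.

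**Proposition 1.** *In a Gaussian model, for $p>1$ and bounded $f\ge0$,*
$$P_af(s)\le C\|f\|_p\exp\Big\{\frac{(\rho|s|+c_1)^2}{2(p-\sigma^2)}\Big\}.\tag{4}$$
*Consequently $\|P_af\|_q\le C\|f\|_p$ whenever $q\geq 1$ and $p-1>\rho^2(q-1)$.*

### 3.2 The exponents

For $\alpha\in(0,\infty)$, define
$$\beta=\sqrt{1+\alpha},\qquad\lambda=\frac{\beta+\rho}{1+\beta\rho},\qquad q_k=\sqrt{\alpha(\rho^{-2k}-1)},\qquad k_0=\min\{k\ge1:q_k\ge1+\beta\rho\}.$$
Then $1<\lambda<1/\rho$. Also, $q_k\le1$ is equivalent to $\rho^{2k}\ge\alpha/(1+\alpha)$. Set
$$E_k=\begin{cases}1,&q_k\le1,\\[1mm]\dfrac{1+\alpha}{\big(\sqrt{1-\rho^{2k}}+\sqrt\alpha\,\rho^k\big)^2},&q_k>1,\ k\le k_0,\\[3mm]\lambda^{2(k-k_0)}E_{k_0},&k>k_0.\end{cases}\tag{5}$$
By the Cauchy–Schwarz inequality, $E_k>1$ exactly when $q_k>1$.

Here is an informal explanation of $E_1$. Suppose $\pi_{\rm old}$ makes costly mistakes near a distant point $L$, so that its regret is about $e^{-L^2/2}$. A state near $Lx$ moves there with probability about $e^{-L^2z^2/2}$, where $\rho x+\sigma z=1$. The update is misled at this state if its action gap is below that probability. A margin condition allows typical states near $Lx$ to have such small gaps only if $x\ge\sqrt\alpha z$. The new regret is then about $e^{-L^2(x^2+z^2)/2}$.

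On the line $\rho x+\sigma z=1$, the minimum of $x^2+z^2$ is one, attained at $(\rho,\sigma)$. There is a gain only if the margin condition excludes this point.

## 4 Theory

We study one update in Section 4.1 and repeated updates in Section 4.2. We use two conditions.

**(C1)** For all $p,q\in[1,\infty)$ with $p-1>\rho^2(q-1)$, there is $M_{p,q}<\infty$ such that $\|P_af\|_q\le M_{p,q}\|f\|_p$ for all $a$ and all bounded $f\ge0$.

**(C2)** $\nu(\Delta\le t)\le\bar c\,t^\alpha$ for all $t>0$.

Every Gaussian model satisfies (C1). In the basic example, Nelson's theorem gives $M_{p,q}=1$, so the constants in Theorems 1 and 4 are then free of the dimension. If the transition densities with respect to $\nu$ are bounded, as in the discrete setting of Shi et al. (2023), then (C1) holds for every $\rho>0$.

Condition (C2) follows from their margin condition (C5), which is stated under $d^{\pi^*}\ge(1-\gamma)\nu$. All our lower-bound examples have $d^{\pi^*}=\nu$, so they satisfy their version too.

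### 4.1 Properties of a single update

**Theorem 1 (Value enhancement).** *Suppose (C1) and (C2) hold. Let $\pi_{\rm old},\pi_{\rm new}$ be any policies such that*
$$\eta_1(\pi^*,\pi_{\rm old})-\eta_1(\pi_{\rm new},\pi_{\rm old})\le\varepsilon_0+\varepsilon_1(\nu m_{\pi_{\rm new}})^\theta\tag{6}$$
*for some $\varepsilon_0,\varepsilon_1\ge0$ and $\theta\in[0,1]$. Then*
$$\mathcal R(\pi_{\rm new})\preccurlyeq\mathcal R(\pi_{\rm old})^{E_1}+\varepsilon_0+\varepsilon_1^{(1+\alpha)/(1+\alpha-\theta\alpha)}.$$

The statement is deterministic, so both policies may depend on data. If $\pi_{\rm new}$ maximizes an estimate of $\eta_1$ over a set containing $\pi^*$, the left side of (6) is at most the estimation error of that contrast. The choice $\theta=0$ corresponds to a uniform error bound, and $\theta>0$ to a localized one. Proposition 3 below deals with the trust region.

The next result shows that no other use of the surrogate gives a better exponent.

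**Theorem 2 (Optimality).** *Fix $\rho,\alpha,\gamma$. For each small $\epsilon>0$ there are two one-dimensional Gaussian models and a policy $\pi_{\rm old}$ with the following properties.*

1. *The reward bound and the constants in (3) and (C2) do not depend on $\epsilon$.*
2. *The two models have the same $Q^{\pi_{\rm old}}$ and the same $P_{\pi_{\rm old}}$, and $\mathcal R(\pi_{\rm old})\le\epsilon$ in both.*
3. *For every policy, the sum of its two regrets is at least $\epsilon^{E_1+o(1)}$ as $\epsilon\to0$.*

The two models have the same surrogate and the same trust region. Hence no change of divergence, radius, policy class or optimizer can improve on $E_1$, even with exact nuisance functions.

As $\rho\to0$, $E_1$ tends to $1+\alpha$, which exceeds $(2\alpha+1)/(\alpha+1)$. The comparison reverses quickly as $\rho$ grows. For $\alpha=1$, the exponent $3/2$ fails for $\rho\ge0.17$, and $E_1=1$ for $\rho\ge1/\sqrt2$. Beyond the threshold, the update can stop altogether.

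**Theorem 3 (Phase transition).**

*(a) Suppose (C1) and (C2) hold with $\rho^2<\alpha/(1+\alpha)$. There is $c>0$ such that $\eta_1(\pi^*,\pi)>0$ whenever $0<\mathcal R(\pi)<c$.*

*(b) Suppose $\rho^2>\alpha/(1+\alpha)$ and $\gamma>1/2$. There is a one-dimensional Gaussian model satisfying (C2), and there are policies $\pi^{(n)}$ with $0<\mathcal R(\pi^{(n)})\to0$, such that $\eta_1(\pi^*,\pi^{(n)})<0$.*

In case (b), let $\Pi$ be $\{\pi^{(n)},\pi^*\}$ or its convex hull. The surrogate is linear in its first argument and vanishes at $\pi^{(n)}$. So for every $\delta$, the update (2) started at $\pi^{(n)}$ returns $\pi^{(n)}$ forever. Suboptimal local maxima in classes containing $\pi^*$ are known to exist (Bhandari and Russo, 2024). Theorem 3 identifies when they can have arbitrarily small regret.

These examples place small action gaps in the tail of $\nu$. One can exclude this by strengthening (C2):

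**(C2′)** $\nu(\Delta\le t,\ |s|\ge y)\le\bar c\,t^\alpha\,\nu(|s|\ge y)$ for all $t>0$ and $y\ge0$.

**Proposition 2.** *For Gaussian models, Theorems 1 and 2 hold with (C2′) in place of (C2) and $E'=(1+\alpha)/(1+\alpha\rho^2)$ in place of $E_1$.*

Under (C2′) there is always some enhancement. The exponent is still below $(2\alpha+1)/(\alpha+1)$ once $\rho^2>\alpha/(1+2\alpha)$.

### 4.2 Properties of repeated updates

We now let $\Pi$ contain all policies. Call $\pi_0,\dots,\pi_k$ an *$\varepsilon$-exact sequence* if
$$\eta_1(\pi_{j+1},\pi_j)\ge\sup_\pi\eta_1(\pi,\pi_j)-\varepsilon,\qquad0\le j<k.$$

**Theorem 4.** *Suppose (C1) and (C2) hold.*

*(a) Every $\varepsilon$-exact sequence satisfies $\mathcal R(\pi_k)\preccurlyeq\mathcal R(\pi_0)^{E_k}+\varepsilon$.*

*(b) From any initial policy, policy iteration satisfies $\liminf_{k\to\infty}\{-\log\mathcal R(\pi_k)\}^{1/k}\ge\lambda^2$.*

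A single MDP shows that all of these exponents are exact.

**Theorem 5.** *Let $\mathcal S=\mathbb R$, $\mathcal A=\{0,1\}$, $\nu=N(0,1)$, and*
$$S_{t+1}=(-1)^{A_t}\rho S_t+\sigma\xi_t,\qquad r(s,a)=-a\exp\Big(-\frac{s^2\sin^2s}{2\alpha}\Big),$$
*where the $\xi_t$ are independent standard normal variables. This MDP satisfies (C1) and (C2).*

*(a) There are policies $\pi_0^L$ with $0<\mathcal R(\pi_0^L)\to0$ as $L\to\infty$, such that the following holds for every $k$. If $\varepsilon_L=O\{\mathcal R(\pi_0^L)^n\}$ for every $n$, then any $\varepsilon_L$-exact sequences $\pi_0^L,\dots,\pi_k^L$ satisfy*
$$\frac{\log\mathcal R(\pi_k^L)}{\log\mathcal R(\pi_0^L)}\longrightarrow E_k .$$

*(b) Policy iteration started from $\pi_0(1|s)=\mathbb I(s>0)$ satisfies $\{-\log\mathcal R(\pi_k)\}^{1/k}\to\lambda^2$.*

Thus repeated updates pass through three stages in the worst case. There is no gain in the exponent while $\rho^{2k}\ge\alpha/(1+\alpha)$. The exponent then rises until update $k_0$. After that, each update multiplies it by $\lambda^2$. In particular, an unrestricted class always escapes the traps of Theorem 3.

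It remains to account for the constraint in (2). A deterministic policy is infeasible unless it equals $\pi_{\rm old}$ almost everywhere, so one cannot simply compare $\pi_{\rm new}$ with $\pi^*$. Mixtures resolve this at negligible cost.

**Proposition 3.** *Suppose (C1) and (C2) hold, and fix $\delta>0$ and $k,n\ge1$.*

*(a) If $\Pi$ is convex and contains $\pi^*$ and $\pi_{\rm old}$, any solution of (2) satisfies (6) with $\varepsilon_1=0$ and $\varepsilon_0=C\mathcal R(\pi_{\rm old})^n$.*

*(b) If $\Pi$ contains all policies, any $k$ successive solutions of (2) form an $\varepsilon$-exact sequence with $\varepsilon=C\mathcal R(\pi_0)^n$.*

*Here $C$ may depend on $\delta$.*

Hence $E_k$ is the exact worst-case exponent of $k$ unrestricted trust region updates, for every fixed radius.

## 5 Numerical examples

The table evaluates (5) for $\alpha=1$.

| $\rho$ | $k_0$ | $E_1$ | $E_2$ | $E_4$ | $E_8$ | order $\lambda^2$ |
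|---|---|---|---|---|---|---|
| $0.1$ | 1 | 1.668 | 2.936 | 9.09 | 87.2 | 1.760 |
| $0.5$ | 1 | 1.072 | 1.348 | 2.131 | 5.325 | 1.257 |
| $\sqrt{5/8}$ | 4 | 1 | 1.012 | 1.163 | 1.604 | 1.084 |
| $0.9$ | 9 | 1 | 1 | 1.005 | 1.125 | 1.037 |

The third row uses the autocorrelation of the simulation in Appendix D.2 of Shi et al. (2023). Under either action, the mean matrix of its two active coordinates is $\sqrt{5/8}$ times a reflection. At this autocorrelation, eight updates are needed to guarantee the exponent $3/2$. This is a worst-case statement, and it makes no claim about the particular reward in that simulation.

## 6 Discussion

In a continuous state space, value enhancement depends on how quickly the system forgets its state. When the state is persistent, one update may leave the rate unchanged, however well the surrogate is estimated. Several updates over a rich class restore enhancement, and (5) says how many are needed.

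Our results have three limits. We treat estimation error as an input and do not analyze a particular estimator. The lower bounds are worst-case over rewards satisfying the margin condition. Finally, Theorem 3 does not decide whether traps exist at the threshold, or above it when $\gamma\le1/2$, although the exponents are exact in those cases too.

## Appendix A: Some additional technical details

### A.1 Proof of Proposition 1

By (3), the transition density with respect to $\nu$ is at most $Ch(y)$, where
$$h(y)=\exp\{-|y-\mu|^2/(2\sigma^2)+|y|^2/2\},\qquad\mu=\mu(s,a).$$
Let $p'=p/(p-1)$. Completing the square gives
$$\nu h^{p'}=C\int\exp\Big\{-\frac{p'|y-\mu|^2}{2\sigma^2}+\frac{(p'-1)|y|^2}{2}\Big\}dy=C\exp\Big\{\frac{p'|\mu|^2}{2(p-\sigma^2)}\Big\}.$$
Hölder's inequality yields (4). The right side of (4) belongs to $L^q(\nu)$ when $q\rho^2<p-\sigma^2$, that is, when $p-1>\rho^2(q-1)$. ∎

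### A.2 Three auxiliary lemmas

The first lemma replaces a concentrability assumption.

**Lemma 1.** *Assume (C1). Let $0\le f\le C$, $p\ge1$ and $q=1+(p-1)/\rho^2$. For every $\pi$,*
$$\nu\{(P_\pi f)^q\}\preccurlyeq(\nu f^p)^{q/p},\qquad\nu\{(G_\pi f)^p\}\preccurlyeq\nu f^p .$$
*In particular, $d^\pi f\preccurlyeq\nu f$ and $\mathcal R(\pi)\preccurlyeq\nu g_\pi$.*

*Proof.* For any $p'>p$,
$$\|P_\pi f\|_q\le|\mathcal A|M_{p',q}\|f\|_{p'}\le C(\nu f^p)^{1/p'}.$$
Taking $p'$ close to $p$ proves the first claim.

For the second, fix $u>1$ and choose $v>u$ with $u-1>\rho^2(v-1)$. Put $M=|\mathcal A|M_{u,v}\ge1$ and $\bar M=M^{v/(v-u)}$. We claim that $\nu P_\pi^th\le\bar M\|h\|_u$ for all $t$ and all bounded $h\ge0$. This is clear for $t=0$. If it holds for $t$, Jensen's inequality gives
$$\nu P_\pi^{t+1}h\le\big[\nu P_\pi^t\{(P_\pi h)^{v/u}\}\big]^{u/v}\le\bar M^{u/v}\|P_\pi h\|_v\le\bar M^{u/v}M\|h\|_u=\bar M\|h\|_u .$$
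This proves the claim. By Jensen's inequality again,
$$\nu\{(G_\pi f)^p\}\le C\nu G_\pi(f^p)\le C\|f^p\|_u\le C(\nu f^p)^{1/u}.$$
Since $u>1$ is arbitrary, the result follows. ∎

The next lemma is a standard margin argument (Tsybakov, 2004; Audibert and Tsybakov, 2007).

**Lemma 2.** *Assume (C2). For bounded $h\ge0$, $0\le w\le1$ and $1\le p\le q$,*
$$\nu\{h^p\,\mathbb I(\Delta\le h)\}\le C(\nu h^q)^{\frac{p+\alpha}{q+\alpha}},\qquad\nu w\le C\{\nu(w\Delta)\}^{\frac\alpha{1+\alpha}}.$$

*Proof.* Splitting according to whether $h\le t$ bounds the first quantity by $\bar ct^{p+\alpha}+t^{p-q}\nu h^q$. Take $t^{q+\alpha}=\nu h^q$. Splitting according to whether $\Delta\le t$ bounds the second by $\bar ct^\alpha+\nu(w\Delta)/t$. Take $t^{1+\alpha}=\nu(w\Delta)$. If either choice is zero, let $t\downarrow0$. ∎

**Lemma 3.** *For policies $\pi,\pi'$, put $e=2P_{\pi^*}f_\pi$ and*
$$D=\sum_a\{\pi^*(a|\cdot)-\pi'(a|\cdot)\}Q^\pi(a,\cdot),\qquad\zeta=\max_aQ^\pi(a,\cdot)-\sum_a\pi'(a|\cdot)Q^\pi(a,\cdot).$$
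*Then $\zeta\ge\max(D,0)$, and*
$$g_{\pi'}\le2D+e\,\mathbb I(\Delta\le e),\qquad f_{\pi'}\le\gamma P_{\pi^*}f_\pi+G_{\pi'}\zeta .$$

*Proof.* The bound on $\zeta$ is immediate. Since $Q^\pi(a,\cdot)=Q^*(a,\cdot)-\gamma P_af_\pi$ and $f_\pi\ge0$, we have $D\ge g_{\pi'}-m_{\pi'}e/2$. Where $\Delta>e$, we have $m_{\pi'}e\le g_{\pi'}$, and so $g_{\pi'}\le2D$. Elsewhere, $g_{\pi'}\le2g_{\pi'}\le2D+e$.

For the last inequality, (1) and $\max_aA^\pi\ge0$ give
$$V^{\pi'}-V^\pi=G_{\pi'}(\max_aA^\pi-\zeta)\ge\max_aA^\pi-G_{\pi'}\zeta .$$
Hence $V^{\pi'}\ge\max_aQ^\pi-G_{\pi'}\zeta\ge V^*-\gamma P_{\pi^*}f_\pi-G_{\pi'}\zeta$. ∎

### A.3 Reflection models

Let $\nu=N(0,1)$ and $Tf(s)=\mathbb Ef(\rho s+\sigma\xi)$ with $\xi\sim N(0,1)$. The operator $T$ preserves $\nu$ and is self-adjoint on $L^2(\nu)$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. On $(0,\infty)$, let $K$ be the operator with Lebesgue kernel
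$$K(s,y)=\phi_\sigma(y-\rho s)-\phi_\sigma(y+\rho s)=\phi_\sigma(y-\rho s)\big(1-e^{-2\rho sy/\sigma^2}\big)>0.\tag{A.1}$$
It is dominated by $T$ and symmetric with respect to $\nu$. For bounded $f$, write $f^{\rm o}(s)=f(s)-f(-s)$ for $s>0$. Then $(Tf)^{\rm o}=Kf^{\rm o}$.

A *reflection model* has the dynamics of Theorem 5 and reward $-a\Delta(s)$, for a function satisfying
$$e^{-s^2/(2\alpha)}\le\Delta(s)\le1 .$$
Here $V^*=0$, the optimal action is always $0$, the action gap is $\Delta$, and $d^{\pi^*}=\nu$. Proposition 1 gives (C1). The bound $\nu(|s|\ge y)\le e^{-y^2/2}$ gives (C2) with $\bar c=1$.

We identify a policy with $b(s)=\pi(1|s)$, and call it *one-sided* if $b=0$ on $(-\infty,0]$.

**Lemma 4.** *For a one-sided policy in a reflection model,*
$$Q^\pi(1,s)-Q^\pi(0,s)\ \begin{cases}\le-\Delta(s),&s\le0,\\\ge\gamma K(b\Delta)(s)-\Delta(s),&s>0.\end{cases}$$

*Proof.* Let $f=f_\pi=-V^\pi$. For $s>0$, the Bellman equation gives
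$$f(s)=b(s)\{\Delta(s)+\gamma Tf(-s)\}+\{1-b(s)\}\gamma Tf(s),\qquad f(-s)=\gamma Tf(-s).$$
Subtracting yields $f^{\rm o}=b\Delta+\gamma(1-b)Kf^{\rm o}$. The Neumann series of this equation converges and has nonnegative terms, so $f^{\rm o}\ge b\Delta\ge0$. The claim follows from
$$Q^\pi(1,s)-Q^\pi(0,s)=-\Delta(s)+\gamma\{Tf(s)-Tf(-s)\}.\qquad∎$$

### A.4 The extremal path

A *path* is a sequence $(x_j,z_j)_{j=0}^k$ with $(x_0,z_0)=(1,0)$ such that, for $1\le j\le k$,
$$z_j\ge\big\{z_{j-1}^2+(x_{j-1}-\rho x_j)^2/\sigma^2\big\}^{1/2},\qquad x_j\ge\sqrt\alpha\,z_j.\tag{A.2}$$
It is *strict* if the first inequality is strict for every $j$. In a strict path all $x_j$ are positive.

**Lemma 5.** *There is a path with $x_k^2+z_k^2=E_k$, $z_1>0$ and $\rho x_1+\sigma z_1=1$. There are strict paths with $x_k^2+z_k^2$ arbitrarily close to $E_k$.*

*Proof.* Let $n=\min(k,k_0)$. For a number $\omega>0$ and $0\le j\le n$, set
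$$z_j=\omega\sqrt{1-\rho^{2j}},\qquad x_j=\rho^{-j}\{1-\omega(1-\rho^{2j})\}.$$
Then $x_{j-1}-\rho x_j=\omega\sigma^2\rho^{j-1}$. So the first condition in (A.2) holds with equality, and $\rho x_1+\sigma z_1=1$. The second condition is equivalent to $\omega h_j\le1$, where
$$h_j=1-\rho^{2j}+\sqrt\alpha\,\rho^j\sqrt{1-\rho^{2j}}=1+\rho^{2j}(q_j-1).$$

If $q_n\le1$, then $n=k$ and $h_j\le1$ for all $j\le n$. Taking $\omega=1$ gives $x_k^2+z_k^2=1=E_k$.

If $q_n>1$, take $\omega=1/h_n$. We must check that $h_j\le h_n$ for $j<n$. This is clear when $q_j\le1$. Otherwise $w=q_j-1$ lies in $(0,\beta\rho)$, because $j<k_0$. From $\rho^2q_{j+1}^2=q_j^2+\alpha\sigma^2$ we obtain
$$\rho^2q_{j+1}^2-\rho^2(1+w/\rho^2)^2=\sigma^2(\beta^2-w^2/\rho^2)>0 .$$
Thus $\rho^2(q_{j+1}-1)>q_j-1$, which says $h_{j+1}>h_j$. Iterating gives $h_j\le h_n$. With this $\omega$ we have $x_n=\sqrt\alpha z_n$ and $x_n^2+z_n^2=\beta^2z_n^2=E_n$.

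For $j>k_0$, set $(x_j,z_j)=\lambda(x_{j-1},z_{j-1})$. Direct calculation gives $1-\rho\lambda=\sigma^2/(1+\beta\rho)$ and
$$\lambda^2-1=\frac{\alpha\sigma^2}{(1+\beta\rho)^2}=\frac{\alpha(1-\rho\lambda)^2}{\sigma^2}.\tag{A.3}$$
So both conditions in (A.2) hold with equality, and $x_k^2+z_k^2=E_k$.

Finally, the constraints (A.2) are convex, and $x_j=\rho^{-j}$, $z_j=j/(k\sqrt\alpha)$ is a strict path. Mixing it into the path above with a small positive weight proves the second claim. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Apply Lemma 3 with $\pi=\pi_{\rm old}$ and $\pi'=\pi_{\rm new}$. The left side of (6) equals $d^\pi D$. Let $X=\nu g_{\pi'}$ and $Y=d^\pi\{e\,\mathbb I(\Delta\le e)\}$. Integrate the bound on $g_{\pi'}$ against $d^\pi$, and apply Lemma 2 to $m_{\pi'}$. This gives
$$(1-\gamma)X\le2\varepsilon_0+C\varepsilon_1X^{\theta\alpha/(1+\alpha)}+Y .$$
Considering the largest of the three terms, we get $X\le C\{\varepsilon_0+\varepsilon_1^{(1+\alpha)/(1+\alpha-\theta\alpha)}+Y\}$. By Lemma 1,
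$$\mathcal R(\pi')\preccurlyeq\nu\{e\,\mathbb I(\Delta\le e)\}+\varepsilon_0+\varepsilon_1^{(1+\alpha)/(1+\alpha-\theta\alpha)}.\tag{B.1}$$

For $k\le k_0$, substitution in (5) shows that
$$E_k=\frac{1+\alpha}{q+\alpha}\cdot\frac qp\qquad\text{when }q=\max(1,q_k),\quad p=1+\rho^{2k}(q-1).\tag{B.2}$$
Take $k=1$. Since $\nu f_\pi^p\le C\mathcal R(\pi)$, Lemma 1 gives $\nu e^q\preccurlyeq\mathcal R(\pi)^{q/p}$. Lemma 2 then gives $\nu\{e\,\mathbb I(\Delta\le e)\}\preccurlyeq\mathcal R(\pi)^{E_1}$. ∎

### B.2 Proof of Theorem 2

Let $(x,z)=(x_1,z_1)$ be given by Lemma 5 with $k=1$. For large $L$, the intervals $J=[L,L+1]$ and $J'=[Lx+2,Lx+3]$ are disjoint. Define
$$f=\sum_{t\ge0}\gamma^tT^t\mathbb I_J,\qquad w(s)=\gamma\{Tf(s)-Tf(-s)\}=\sum_{t\ge1}\gamma^tK^t\mathbb I_J(s)\quad(s>0).$$
By (A.1) and $1-\rho x=\sigma z$, there is $C_1>0$ such that
$$2\tau\le w\le\frac1{1-\gamma}\ \text{ on }J',\qquad\text{where }\tau=\exp(-L^2z^2/2-C_1L).$$
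Choose an interval $B\subset J'$ with $\nu(B)=\min\{\tau^\alpha,\nu(J')\}$.

In both models the noise variance is $\sigma^2$. Action $0$ has reward $0$ and next-state mean $\rho s$. Outside $B$, action $1$ has reward $-1$ and mean $\rho s$. The models differ only in action $1$ on $B$:

- In model I, it has reward $-\tau$ and mean $-\rho s$.
- In model II, it has reward $w(s)-\tau$ and mean $\rho s$.

On $B$, action $0$ is optimal in model I and action $1$ is optimal in model II. In both models the gap is at least $\tau$ on $B$ and equals one elsewhere. Hence (C2) holds with $\bar c=1$.

Let $\pi_{\rm old}(1|s)=\mathbb I_J(s)$. In both models $P_{\pi_{\rm old}}=T$ and $V^{\pi_{\rm old}}=-f$. The Q-functions also agree, because on $B$
$$-\tau-\gamma Tf(-s)=w(s)-\tau-\gamma Tf(s).$$
The regrets of $\pi_{\rm old}$ are $\nu(J)/(1-\gamma)$ in model I and $\{\nu(J)+\int_B(w-\tau)\,d\nu\}/(1-\gamma)$ in model II. Since $w\le\gamma Tf$, both are at most
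$$\epsilon:=\nu(J)/(1-\gamma)^2=\exp\{-L^2/2+O(L)\}.$$
Every small $\epsilon$ arises from some large $L$.

For any policy $\pi$, the inequality $\mathcal R(\pi)\ge\nu g_\pi$ gives
$$\mathcal R_{\rm I}(\pi)+\mathcal R_{\rm II}(\pi)\ge\tau\nu(B)=\exp\big[-L^2\{z^2+\max(\alpha z^2,x^2)\}/2+O(L)\big].$$
Since $x^2\ge\alpha z^2$ and $x^2+z^2=E_1$, the right side is $\epsilon^{E_1+o(1)}$. ∎

### B.3 Proof of Theorem 3

For (a), suppose $\eta_1(\pi^*,\pi)\le0$. Theorem 1 with $\pi_{\rm new}=\pi_{\rm old}=\pi$ gives $\mathcal R(\pi)\preccurlyeq\mathcal R(\pi)^{E_1}$. As $E_1>1$, either $\mathcal R(\pi)=0$ or $\mathcal R(\pi)\ge c$.

We prove (b) in three steps.

**Step 1: construction.** Take the reflection model with $\Delta=1$ on $\bigcup_{n\ge1}[n!,n!+1]$ and $\Delta(s)=e^{-s^2/(2\alpha)}$ elsewhere. Choose $0<a_1<\rho<a_2<1$, both close to $\rho$, so that
$$a_1^2(1+\alpha)>\alpha,\qquad\rho a_2<a_1 .$$
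Let $L=n!$, $J=[L,L+1]$, $W=[a_1L,a_2L]$ and $B=J\cup W$. Let $\pi=\pi^{(n)}$ take action $1$ exactly on $B$. For large $n$, the set $W$ meets none of the intervals $[i!,i!+1]$. Therefore
$$\nu(\Delta\mathbb I_W)\le\exp\{-a_1^2L^2(1+1/\alpha)/2\}=o\{\nu(J)\}.$$
Thus $0<\nu g_\pi\to0$. By Lemma 1, $0<\mathcal R(\pi)\to0$.

**Step 2: the visitation density.** The conditional law of $|S_{t+1}|$ depends only on $|S_t|$. So $|S_t|$ is half-normal for all $t$, and $h=d(d^\pi)/d\nu$ satisfies $h(s)+h(-s)=2$.

Let $\tilde h$ be the $\nu$-density of $(-1)^AS$ when $S\sim d^\pi$ and $A=\mathbb I_B(S)$. It satisfies the same identity, and $\tilde h=h\,\mathbb I_{B^c}$ on $(0,\infty)$. The flow equation $d^\pi=(1-\gamma)\nu+\gamma d^\pi P_\pi$ and the self-adjointness of $T$ give
$$1-h=\gamma T(1-\tilde h).$$
The function $1-\tilde h$ is odd. So on $(0,\infty)$, the function $v=1-h$ solves $v=\gamma K(\mathbb I_B+v\,\mathbb I_{B^c})$. Its Neumann series shows that
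$$\gamma K\mathbb I_W\le v\le\sum_{t\ge1}\gamma^tT^t\mathbb I_B .$$
Since $a_1<\rho<a_2$, we have $K\mathbb I_W\to1$ uniformly on $J$. On $W$, for every $t\ge1$,
$$T^t\mathbb I_B\le\Pr\{\xi\ge(a_1-\rho a_2)L\}\to0 .$$
Hence $h\le1-\gamma+o(1)$ on $J$ and $h=1+o(1)$ on $W$, uniformly.

**Step 3: the surrogate.** By Lemma 4 and $\Delta\mathbb I_B\ge\mathbb I_J$,
$$\eta_1(\pi^*,\pi)=\int_B\{Q^\pi(0,\cdot)-Q^\pi(1,\cdot)\}h\,d\nu\le\int_Jh\,d\nu+\int_W\Delta h\,d\nu-\gamma\int_W(K\mathbb I_J)h\,d\nu .$$
By symmetry, $\int_WK\mathbb I_J\,d\nu=\int_JK\mathbb I_W\,d\nu=\{1+o(1)\}\nu(J)$. Combining this with Steps 1 and 2,
$$\eta_1(\pi^*,\pi)\le\{1-2\gamma+o(1)\}\nu(J),$$
which is negative for all large $n$. ∎

### B.4 Proof of Proposition 2

For the upper bound, start from (B.1) and fix $p>1+\alpha\rho^2$. On the shell $y\le|s|<y+1$, inequality (4) gives
$$e\le e_y:=C\|f_\pi\|_p\exp\Big[\frac{\{\rho(y+1)+c_1\}^2}{2(p-\sigma^2)}\Big].$$
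By (C2′),
$$\nu\{e\,\mathbb I(\Delta\le e)\}\le\bar c\sum_{y=0}^\infty e_y^{1+\alpha}\nu(|s|\ge y)\le C\|f_\pi\|_p^{1+\alpha}\le C\mathcal R(\pi)^{(1+\alpha)/p}.$$
The series converges because $(1+\alpha)\rho^2<p-\sigma^2$. Taking $p$ close to $1+\alpha\rho^2$ gives the exponent $E'$.

For the lower bound, repeat Appendix B.2 with
$$x=\rho E',\qquad z=\frac{\sigma E'}{1+\alpha},\qquad\nu(B)=\tau^\alpha\,\nu(|s|\ge Lx+3).$$
Then $\rho x+\sigma z=1$, and such an interval $B\subset J'$ exists for large $L$. Gaps below one occur only on $B$, where they are at least $\tau$. So (C2′) holds with $\bar c=1$. Finally, $\tau\nu(B)=\epsilon^{E'+o(1)}$, because $x^2+(1+\alpha)z^2=E'$. ∎

### B.5 Proof of Theorem 4

Write $\mathcal R_0=\mathcal R(\pi_0)$ and $f_j=f_{\pi_j}$. Let $e_j,\zeta_j$ be the functions of Lemma 3 for the pair $(\pi_j,\pi_{j+1})$. An $\varepsilon$-exact sequence has $d^{\pi_j}\zeta_j\le\varepsilon$, and hence $\nu\zeta_j\le\varepsilon/(1-\gamma)$.

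Say that $h\ge0$ has *type* $(p,x)$ if $h\le u+v$ for functions $0\le u,v\le C$ with
$$\nu u^p\preccurlyeq\mathcal R_0^x,\qquad\nu v\preccurlyeq\varepsilon .$$
The function $f_0$ has type $(p,1)$ for every $p\ge1$.

**Step 1: two rules.**

*(S) If $f_j$ has type $(p,x)$ and $q=1+(p-1)/\rho^2$, then $e_j$ and $f_{j+1}$ have type $(q,xq/p)$.*

For $e_j$, apply Lemma 1 to $u$ with exponent $p$ and to $v$ with exponent one. For $f_{j+1}$, use in addition $f_{j+1}\le e_j+G_{\pi_{j+1}}\zeta_j$ from Lemma 3.

*(M) If $e_j$ has type $(q,y)$ and $1\le p\le q$, then $f_{j+1}$ has type $\big(p,\,y\frac{p+\alpha}{q+\alpha}\big)$.*

Suppose $e_j\le u+v$. Considering which of $u,v$ is larger gives $e_j\mathbb I(\Delta\le e_j)\le2u\,\mathbb I(\Delta\le2u)+2v$. By Lemma 3,
$$f_{j+1}=G_{\pi_{j+1}}g_{\pi_{j+1}}\le G_{\pi_{j+1}}\{2u\,\mathbb I(\Delta\le2u)\}+2G_{\pi_{j+1}}(v+\zeta_j).$$
Lemmas 1 and 2 give the claim.

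**Step 2: $k\le k_0$.** Take $p,q$ from (B.2), and start from type $(p,1)$. Applying (S) $k$ times shows that $e_{k-1}$ has type $(q,q/p)$. By (M) and (B.2), $f_k$ has type $(1,E_k)$. This is assertion (a).

**Step 3: $k>k_0$.** Put $\bar p=1+\beta\rho$ and $\bar q=1+\beta/\rho$. Then
$$\bar q=1+\frac{\bar p-1}{\rho^2},\qquad\bar p+\alpha=\beta(\beta+\rho),\qquad\bar q+\alpha=\frac{\beta(1+\beta\rho)}\rho,$$
and therefore
$$\frac{\bar q}{\bar p}\cdot\frac{\bar p+\alpha}{\bar q+\alpha}=\lambda^2 .$$
Run Step 2 up to $k_0$, but apply (M) with exponent $\bar p$ in place of one. This is allowed because $q_{k_0}\ge\bar p$. It shows that $f_j$ has type
$$\Big(\bar p,\ E_j\frac{\bar p+\alpha}{1+\alpha}\Big)$$
for $j=k_0$. Applying (S) and then (M) returns to exponent $\bar p$ and multiplies the second coordinate by $\lambda^2$. So the same type holds for $k_0\le j<k$. At the last update, apply (S) and then (M) with exponent one. This gives type $(1,E_k)$ and proves (a).

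**Step 4: the order.** For policy iteration, $\zeta_j=0$. Let $X_j=\nu f_j^{\bar p}$. Lemmas 1–3 give
$$X_{j+1}\preccurlyeq\nu\{e_j^{\bar p}\,\mathbb I(\Delta\le e_j)\}\preccurlyeq X_j^{\lambda^2},\tag{B.3}$$
with constants independent of $j$. Also $X_j\to0$, since $f_{j+1}\le\gamma P_{\pi^*}f_j$. Hence for each $\Lambda\in(1,\lambda^2)$ we eventually have $X_{j+1}\le X_j^\Lambda$. As $\mathcal R(\pi_j)\le X_j^{1/\bar p}$, part (b) follows. ∎

### B.6 Proof of Theorem 5

This is the reflection model with $\Delta=e^{-\psi/2}$, where $\psi(s)=s^2\sin^2(s)/\alpha$. So (C1) and (C2) hold.

**Step 1: propagation of mistakes.** Let $x\ge1$ and $0\le u\le x^2/\alpha$. On $[x,x+4]$, the function $\psi$ takes the value zero and a value at least $x^2/\alpha$, so it takes the value $u$. Moreover $|\psi'|\le Cx^2$ on $[x,x+5]$. We can therefore fix an interval $I(x,u)\subset[x,x+5]$ of length $x^{-2}$ on which
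$$ce^{-u/2}\le\Delta\le Ce^{-u/2}.$$
In particular,
$$\nu(\Delta\mathbb I_{I(x,u)})=\exp\{-(x^2+u)/2+O(x)\}.\tag{B.4}$$

Suppose a one-sided policy has $b=1$ on $I(y,u)$. For $s\in I(x,u')$, (A.1) gives
$$\gamma K(b\Delta)(s)\ge cy^{-2}\exp\Big\{-\frac u2-\frac{(|y-\rho x|+5)^2}{2\sigma^2}\Big\}.$$
There is a constant $C_0$ for which this is at least $2\Delta(s)$ whenever
$$u'\ge u+(y-\rho x)^2/\sigma^2+C_0(x+y).\tag{B.5}$$
By Lemma 4, under (B.5) action $1$ is better by at least $\Delta$ on $I(x,u')$. Action $0$ is better by at least $\Delta$ on $(-\infty,0]$.

**Step 2: part (a).** Let $\pi_0^L$ take action $1$ exactly on $I(L,0)$. By (B.4) and Lemma 1,
$$\mathcal R(\pi_0^L)=\exp\{-L^2/2+o(L^2)\}.$$
Call a quantity *negligible* if it is $O(e^{-nL^2})$ for every $n$. Thus $\varepsilon_L$ is negligible. If $X\preccurlyeq Y$ and $Y$ is negligible, so is $X$.

Fix a strict path and set $I_j=I(Lx_j,L^2z_j^2)$. For large $L$, strictness implies (B.5) for each consecutive pair of intervals. Let $b_j=\pi_j^L(1|\cdot)$ and
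$$w_j=b_j\mathbb I_{(-\infty,0]}+(1-b_j)\mathbb I_{I_j}.$$
We show by induction that $\nu w_j$ is negligible. We have $w_0=0$.

Assume the claim for $j<k$. Define $\tilde\pi$ by changing $b_j$ to zero on $(-\infty,0]$ and to one on $I_j$. By (1),
$$|V^{\tilde\pi}-V^{\pi_j^L}|\le CG_{\tilde\pi}w_j .$$
By Lemma 1, the two Q-functions differ negligibly in $L^1(\nu)$ for each action. Since $\nu\zeta_j\le\varepsilon_L/(1-\gamma)$, the function
$$\tilde\zeta=\max_aQ^{\tilde\pi}(a,\cdot)-\sum_a\pi_{j+1}^L(a|\cdot)Q^{\tilde\pi}(a,\cdot)$$
has negligible integral. Step 1 applies to $\tilde\pi$ and gives $\tilde\zeta\ge w_{j+1}\Delta$. By Lemma 2, $\nu w_{j+1}$ is negligible. This completes the induction.

It follows from (B.4) that
$$\mathcal R(\pi_k^L)\ge\nu(b_k\Delta)\ge\nu(\Delta\mathbb I_{I_k})-\nu w_k=\exp\{-L^2(x_k^2+z_k^2)/2+O(L)\}.$$
By Lemma 5, the limit superior of the ratio in (a) is at most $E_k$. By Theorem 4(a), the limit inferior is at least $E_k$.

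**Step 3: part (b).** By Lemma 4, every iterate is one-sided. Fix $\Lambda\in(\lambda,1/\rho)$. By (A.3),
$$\frac{\Lambda^2-1}\alpha>\frac{(1-\rho\Lambda)^2}{\sigma^2}.$$
Set $y_j=L\Lambda^j$ and $I_j=I(y_j,y_j^2/\alpha)$. For one sufficiently large $L$, condition (B.5) holds for all consecutive pairs, because the excess above is multiplied by $y_j^2$ while $C_0(y_j+y_{j+1})$ is linear in $y_j$.

The policy $\pi_0$ takes action $1$ on $I_0$. By Step 1 and induction, $\pi_k$ takes action $1$ on $I_k$. By (B.4), $\mathcal R(\pi_k)\ge\exp(-CL^2\Lambda^{2k})$. Hence
$$\limsup_{k\to\infty}\{-\log\mathcal R(\pi_k)\}^{1/k}\le\Lambda^2 .$$
Let $\Lambda\downarrow\lambda$ and apply Theorem 4(b). ∎

### B.7 Proof of Proposition 3

Write $\pi$ for the current policy. Let $\pi^\circ$ be $\pi^*$ in case (a), and a deterministic greedy policy for $Q^\pi$ in case (b). Denote its action by $a^\circ(s)$, and put
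$$\bar m=\int\{1-\pi(a^\circ(s)|s)\}\,d^\pi(ds).$$
The integrand is at most $m_\pi+m_{\pi^\circ}$. By (1), $\mathcal R(\pi^\circ)\le\mathcal R(\pi)$. Lemmas 1 and 2 therefore give $\bar m\preccurlyeq\mathcal R(\pi)^{\alpha/(1+\alpha)}$.

Consider the mixture $\pi^\tau=(1-\tau)\pi^\circ+\tau\pi\in\Pi$. The action $a^\circ$ contributes a nonpositive term to the divergence in (2). The other actions contribute $\bar m\log(1/\tau)$ in total. So $\pi^\tau$ is feasible for $\tau=e^{-\delta/\bar m}$, where $\tau=0$ if $\bar m=0$.

Since $\eta_1(\pi^\tau,\pi)=(1-\tau)\eta_1(\pi^\circ,\pi)$, any solution of (2) satisfies
$$\eta_1(\pi^\circ,\pi)-\eta_1(\pi_{\rm new},\pi)\le Ce^{-\delta/\bar m}\le C_n\mathcal R(\pi)^n\qquad\text{for every }n.$$
This proves (a), and (b) for one update. Theorem 1 then gives $\mathcal R(\pi_{j+1})\preccurlyeq\mathcal R(\pi_j)$. By induction, $\mathcal R(\pi_j)\le C\mathcal R(\pi_0)^{1/2}$ for $j<k$. Applying the last display with $2n$ at each update proves (b). ∎
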